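# The Memory Threshold of Dynamic Convex Optimization over Noisy and Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks in which every agent receives an infinite sequence of nonnegative convex costs, fixed in advance and with a common zero in a compact convex subset of $\mathbb R^M$. Because memory is limited, the customary goal is to agree on a point that solves all but finitely many of these problems. Existing guarantees require the solution set to have an interior point. We determine how much memory the goal needs without that hypothesis. Suppose that each agent keeps each cost with an arbitrarily small probability $p$. Then a projected subgradient scheme converges almost surely, over noisy, time-varying, strongly connected directed graphs, to a common point that misses at most $M(1-p)/p$ costs in expectation over the entire infinite horizon. Conversely, for $M\ge3$, no algorithm holding $o(i)$ words of logarithmic length at time $i$ reaches the goal on all polyhedral instances, even if it is randomized and centralized. For $M\le2$, a single processor needs only a constant number of words on such instances. We also determine the threshold when the missed problems need only have finite total weight, for a class of decaying weights.

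## I. Introduction

We consider multiagent systems in which measurements arrive indefinitely and each measurement defines a convex problem. The agents communicate over a directed, time-varying and noisy network, for example by over-the-air function computation (OTA-C). They would like to agree on a point that solves every problem, but they cannot keep all their data. The literature on the adaptive projected subgradient method (APSM) therefore asks for a point in the closure of the set of solutions to *all but finitely many* problems [1]–[5]. Agrawal, Cavalcante and Stańczak [1] pose this relaxed problem for unbalanced networks, and they motivate it by causality and limited memory.

The known guarantees for the relaxed problem assume that the common solution set has an interior point, together with a condition relating costs to distances. This is so in the original work of Yamada and Ogura [2], in the superiorized APSM [4, Theorem 2(d)], and in the distributed versions [1, Theorem 2(ii)], [5, Theorem 1(iv)]. A single linear equality constraint destroys the interior. Recent advances on noisy directed networks [6], [7] concern fixed objectives. These results leave open whether the relaxed problem can be solved in general with limited memory, and how much memory the relaxation saves.

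This paper answers both questions through three contributions. Throughout, the costs are fixed in advance and have a common zero.

First, Theorem 1 shows that *random forgetting* solves the relaxed problem with no interior point, regularity condition or statistical model for the data. It suffices that each agent keeps an arbitrarily small positive fraction of its costs. The scheme uses one cost subgradient per iteration and the same communication step as [1].

Second, Theorem 2 shows that this is optimal in every dimension $M\ge3$, with memory counted in words of logarithmic length. Sublinear memory never suffices, and deterministic algorithms cannot make the fraction arbitrarily small. Corollary 1 gives a necessary and sufficient condition for a whole family of relaxations.

Third, Proposition 1 shows that the dimension threshold is exact. On the polyhedral instances used for the lower bound, one processor needs only constant memory if $M\le2$, or if the solution set has codimension at most one.

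Several ingredients are borrowed. Lemma 1 is an infinite-horizon form of the sampling argument of Clarkson [8], Gärtner and Welzl [9], and Calafiore and Campi [10]; see [11] for the version with independent coins. The slow steering term comes from the hybrid steepest descent method [12], and the time-varying Lyapunov weights come from [13], as in [1].

Hiding data in the vertices of a polygon is a standard device in streaming lower bounds [14], [15], as is augmented indexing [16]. A bound for a finite stream does not apply here, because the relaxed problem forgives every finite set of mistakes. Our construction hides the *same* bit infinitely often while keeping the whole sequence consistent.

*Notation:* We write $\mathbb N=\{1,2,\dots\}$. The norm is Euclidean, $\mathsf P_{\mathcal X}$ is the projection onto $\mathcal X$, and $1\{\cdot\}$ is an indicator. For a convex function $f$, the symbol $f'(x)$ denotes a measurably selected subgradient. A matrix is *stochastic* if it is nonnegative and its rows sum to one.

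## II. Distributed algorithms with random forgetting

### A. Problem description

Agent $k\in\mathcal A:=\{1,\dots,N\}$ receives a convex cost $\Theta_{k,i}:\mathbb R^M\to[0,\infty)$ at time $i\in\mathbb N$. For a compact convex set $\mathcal X\subset\mathbb R^M$, define
$$\mathcal Q_{k,i}:=\{x\in\mathcal X\mid\Theta_{k,i}(x)=0\},\qquad \mathcal Q^{(i)}:=\bigcap_{k}\mathcal Q_{k,i},\qquad \mathcal Q^\star:=\bigcap_i\mathcal Q^{(i)}.$$
The relaxed problem of [1] is
$$\text{find } x\in\tilde{\mathcal Q}:=\overline{\bigcup_{n}\bigcap_{i\ge n}\mathcal Q^{(i)}}.\tag{1}$$

**Assumption 1** (Problem assumptions). The costs are fixed in advance, and $\mathcal Q^\star\ne\emptyset$.

Random costs that are independent of the agents' coins and of the channel are covered by conditioning. We also treat weaker relaxations, in which late mistakes count less.

**Definition 1** (Missed weight). A sequence $w=(w_i)$ is *admissible* if $w_1=1$, $(w_i)$ is nonincreasing, and $(iw_i)$ is nondecreasing. Set
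$$W(i):=\sum_{j\le i}w_j,\qquad \mathsf L_w(x):=\sum_{k\in\mathcal A}\sum_{i\in\mathbb N}w_i\,1\{x\notin\mathcal Q_{k,i}\}.$$
Let $\tilde{\mathcal Q}_w$ be the closure of $\{x\in\mathcal X\mid\mathsf L_w(x)<\infty\}$.

Since $w_i\ge1/i$, we have $W(i)\to\infty$. For $w\equiv1$, the quantity $\mathsf L_1(x)$ is the number of costs that $x$ misses, and $\tilde{\mathcal Q}_w=\tilde{\mathcal Q}$.

### B. System description and agent dynamics

Fix an admissible $w$, numbers $p\in(0,1)$ and $\mu\in(0,2)$, and a probability distribution $(q_j)_{j\in\mathbb N}$ with all $q_j>0$. Fix also a strongly convex function $\phi:\mathbb R^M\to\mathbb R$ known to all agents, such as $\phi(x)=\|x\|^2$.

At time $i$, agent $k$ stores $\Theta_{k,i}$ with probability $pw_i$, using an independent coin, and otherwise discards it. Denote its stored costs, in order of arrival, by $\theta_{k,1},\theta_{k,2},\dots$.

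The agent then draws an independent index $j$ with law $(q_j)$. Let $\psi_{k,i}$ be its current estimate. If $\theta_{k,j}$ has already been stored and $\theta_{k,j}(\psi_{k,i})>0$, it forms the APSM step
$$\Phi_{k,i}:=\mu\,\frac{\theta_{k,j}(\psi_{k,i})}{\|\theta'_{k,j}(\psi_{k,i})\|^2}\,\theta'_{k,j}(\psi_{k,i}).$$
Otherwise, $\Phi_{k,i}:=0$. Starting from any $\psi_{k,1}\in\mathcal X$, it performs a local step and a consensus step:
$$\lambda_{k,i}=\mathsf P_{\mathcal X}\big(\psi_{k,i}-\Phi_{k,i}-\zeta_i\phi'(\psi_{k,i})\big),\tag{2a}$$
$$\psi_{k,i+1}=\mathsf P_{\mathcal X}\Big((1-\beta_i)\lambda_{k,i}+\beta_i\Big(\sum_{l\in\mathcal A}[\mathbf A_i]_{kl}\lambda_{l,i}+n_{k,i}\Big)\Big).\tag{2b}$$

The matrix $\mathbf A_i$ contains the expected link weights, which the agents need not know. The vector $n_{k,i}$ collects the receiver noise and the effect of fading. The step sizes satisfy
$$\beta_i\in(0,\tfrac12],\quad \sum_i\beta_i^2<\infty,\quad \zeta_i>0,\quad\sum_i\zeta_i=\infty,\quad \zeta_i/\beta_i\to0.\tag{3}$$
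One may take $\beta_i=\frac12i^{-\alpha}$ with $\frac12<\alpha\le1$, and $\zeta_i=\beta_i/\ln(i+2)$.

**Assumption 2** (Network assumptions). There are $\epsilon\in(0,1]$ and $\nu<\infty$ such that, for all $i$ and $k$:

(i) $\mathbf A_i$ is a deterministic stochastic matrix, and the edges $(l,k)$ with $[\mathbf A_i]_{kl}\ge\epsilon$ form a strongly connected graph.

(ii) Conditionally on all storage coins and on everything generated before the $i$th transmission, $n_{k,i}$ has mean zero and second moment at most $\nu^2$.

*Remark 1.* This is the communication model that [1] uses for OTA-C, with moment bounds taken uniformly in time. Neither symmetry nor balance is assumed. The last term of (2a) resembles a superiorization perturbation, but it is not summable. This makes the limit independent of the network and of the noise.

### C. Convergence analysis

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that the agents implement (2) with step sizes (3). Let $x^\circ$ be the minimizer of $\phi$ over the points of $\mathcal X$ at which all costs ever stored vanish. Then:*

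*(i) (Convergence and consensus) Almost surely, $\psi_{k,i}\to x^\circ$ for every $k\in\mathcal A$.*

*(ii) (Missed problems) $\mathbb E[\mathsf L_w(x^\circ)]\le M/p$, and hence $x^\circ\in\tilde{\mathcal Q}_w$ almost surely. For $w\equiv1$,*
$$\mathbb E\big[\#\{(k,i)\mid\Theta_{k,i}(x^\circ)>0\}\big]\le M\,\frac{1-p}{p}.\tag{4}$$

*(iii) (Target function) $\phi(x^\circ)\le\min_{x\in\mathcal Q^\star}\phi(x)$.*

*(iv) (Memory) Almost surely, each agent holds $(1+o(1))\,pW(i)$ costs at time $i$.*

*Proof.* See Appendix A.

*Remark 2.* For $w\equiv1$, the limit itself solves all but finitely many problems, so the closure in (1) is not needed. The bound (4) does not depend on the number of agents. If the costs are uniformly Lipschitz on $\mathcal X$, then (i) and (ii) also give $\Theta_{k,i}(\psi_{k,i})\to0$ almost surely, although the discarded costs are never evaluated.

*Remark 3.* For $w_i=i^{-\gamma}$ with $0<\gamma<1$, each agent holds $O(i^{1-\gamma})$ costs. By Kronecker's lemma, the limit misses $o(i^\gamma)$ of the first $i$ problems. For $w_i=1/i$, each agent holds $O(\log i)$ costs, and the missed problems have density zero.

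## III. Memory requirements of arbitrary algorithms

We now compare Theorem 1 with all finite-precision algorithms. A *word* at time $i$ consists of $d(i):=\lceil\log_2(i+1)\rceil$ bits.

**Definition 2** (Algorithm with $m(i)$ words). The state after time $i$ takes at most $2^{m(i)d(i)}$ values. It is a measurable function of $i$, the previous state, the current problem, and a random tape $R$. The estimate is a point of $\mathcal X$ determined by $i$, the state and $R$. Neither computation nor access to $R$ is charged.

This model covers networks, by taking the joint state of the agents and including the channel noise in $R$. To make the comparison fair, we use problems that individually fit in $O(1)$ words.

**Definition 3** (Polyhedral instance). Let $N=1$ and $\mathcal X=[-1,1]^M$. Each $\mathcal Q^{(i)}$ is cut out of $\mathcal X$ by at most four linear inequalities. Each inequality involves at most three variables and has integer coefficients of at most $C_0d(i)$ bits, where $C_0$ is a sufficiently large absolute constant. The cost is the distance to $\mathcal Q^{(i)}$, and Assumption 1 holds.

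**Theorem 2.** *Let $M\ge3$, let $w$ be admissible, and consider any algorithm with $m(i)$ words.*

*(i) (Randomized algorithms) Suppose that $\liminf_i m(i)/W(i)=0$. For every $\eta>0$, there is a polyhedral instance on which the estimates converge to a point of $\tilde{\mathcal Q}_w$ with probability at most $\frac12+\eta$.*

*(ii) (Deterministic algorithms) Suppose that the algorithm is deterministic and that $m(i)\le W(i)/7$ for infinitely many $i$. Then there is a polyhedral instance on which the estimates do not converge to a point of $\tilde{\mathcal Q}_w$.*

*(iii) (Number of missed problems) Suppose that $m(i)\le pi$ for infinitely many $i$, and that the estimates converge almost surely on every polyhedral instance. Then, on some such instance, the limit $x_\infty$ satisfies*
$$\mathbb E[\mathsf L_1(x_\infty)]\ge\frac14\Big\lfloor\frac M3\Big\rfloor\Big\lfloor\frac1{24p}\Big\rfloor .$$

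*Proof.* See Appendix B.

**Corollary 1** (Memory threshold). *Let $M\ge3$ and let $w$ be admissible. There is an algorithm with $m(i)$ words that converges almost surely to a point of $\tilde{\mathcal Q}_w$ on every polyhedral instance if and only if*
$$\liminf_{i\to\infty}\frac{m(i)}{W(i)}>0.$$
*For Problem (1), the condition is $\liminf_i m(i)/i>0$.*

*Proof.* See Appendix C.

*Remark 4.* For small $p$, part (iii) matches the order $M/p$ in (4). It also shows that $i/24$ words do not suffice to reach $\mathcal Q^\star$ almost surely. By part (ii), $i/7$ words do not suffice to reach $\tilde{\mathcal Q}$ deterministically. An arbitrarily small fraction therefore needs both the relaxation and randomization.

The lower bound cannot be extended to smaller dimension, or to solution sets of codimension below two.

**Proposition 1.** *Fix $M$. A deterministic algorithm with $O(1)$ words converges to a solution of all but finitely many problems on each of the following classes:*

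*(a) polyhedral instances in which the affine hull of $\mathcal Q^\star$ has dimension at least $M-1$;*

*(b) all polyhedral instances, if $M\le2$.*

*Proof.* See Appendix D.

## IV. Distributed machine learning application

In the supervised learning task of [1], a sample with feature vector $\vartheta_{k,i}$ and measurement $\hat y_{k,i}$ defines the set
$$\mathcal Q_{k,i}=\{h\in\mathcal X\mid|h^T\vartheta_{k,i}-\hat y_{k,i}|\le\varkappa_k\}.$$
Take the distance to this set as the cost. Suppose that the samples are independent of the algorithm's coins and of the channel, and that some model in $\mathcal X$ fits all of them. The second condition restricts the measurement errors; it excludes, for instance, i.i.d. Gaussian errors with a fixed tolerance. The sampling locations need not be stationary or recurrent, and $\varkappa_k=0$ is allowed.

With $M=50$ features, $w\equiv1$ and $p=0.1$, the agents discard about nine tenths of their data. Under Assumption 2, they still converge to one model that fits all but at most $450$ samples in expectation, counted over all agents and all time.

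To promote sparsity, one may choose $\phi(h)=\|h\|_1+\frac\varrho2\|h\|^2$ with $\varrho>0$. By Theorem 1(iii), the limit is then at least as good, as measured by $\phi$, as every model that fits the complete data.

## V. Conclusion

For consistent costs fixed in advance, any positive fraction of the data suffices to solve all but finitely many problems, even over a noisy unbalanced network. From dimension three on, sublinear memory does not suffice in the worst case. Some additional hypothesis, such as the interior point assumed in earlier work, is thus unavoidable for finite-precision algorithms that keep only a few vectors. Our positive results do not cover costs that react to the agents' estimates, or inconsistent costs. The memory requirements of these two cases remain to be determined.

## Appendix

The proofs use three classical facts.

- *Helly's theorem:* a finite family of convex sets in $\mathbb R^M$ has a common point if every $M+1$ or fewer of its members do.
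- *Martingale convergence:* a series of martingale differences with summable second moments converges almost surely.
- *Pinsker's inequality:* relative entropy, in nats, is at least twice the squared total variation distance.

### A. Proof of Theorem 1

We first analyze the point $x^\circ$, and then show that the network finds it.

**Lemma 1.** *Let $(\mathcal Q_a)_{a\in\mathcal I}$ be a countable family of closed convex subsets of $\mathcal X$ with a common point. For $\mathcal S\subset\mathcal I$, let $x(\mathcal S)$ minimize $\phi$ over $\mathcal X\cap\bigcap_{a\in\mathcal S}\mathcal Q_a$. If $\mathcal S$ contains each $a$ independently with probability $p_a\in(0,1)$, then*
$$\sum_{a\in\mathcal I}\frac{p_a}{1-p_a}\,\mathbb P\big(x(\mathcal S)\notin\mathcal Q_a\big)\le M.$$

*Proof.* Let finite sets $\mathcal I_n$ increase to $\mathcal I$. Every cluster point of $x(\mathcal S\cap\mathcal I_n)$ satisfies all constraints in $\mathcal S$ and has $\phi$-value at most $\phi(x(\mathcal S))$. By compactness and uniqueness,
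$$x(\mathcal S\cap\mathcal I_n)\to x(\mathcal S).\tag{5}$$
In particular, $x(\mathcal S)$ is measurable.

Call $a\in\mathcal S$ *essential* if $x(\mathcal S\setminus\{a\})\notin\mathcal Q_a$. We claim that at most $M$ indices are essential. Suppose that $a_0,\dots,a_M$ are distinct essential indices, and put $x_l:=x(\mathcal S\setminus\{a_l\})$. By uniqueness of the minimizers, $\gamma:=\max_l\phi(x_l)<\phi(x(\mathcal S))$. Define
$$\mathcal C:=\{x\in\mathcal X\mid\phi(x)\le\gamma\}\cap\bigcap_{a\in\mathcal S\setminus\{a_0,\dots,a_M\}}\mathcal Q_a.$$
Among the $M+2$ sets $\mathcal C,\mathcal Q_{a_0},\dots,\mathcal Q_{a_M}$, all except $\mathcal C$ contain $x(\mathcal S)$, and all except $\mathcal Q_{a_l}$ contain $x_l$. Helly's theorem gives a point in all of them. This contradicts the optimality of $x(\mathcal S)$ and proves the claim.

The event $E_a:=\{x(\mathcal S\setminus\{a\})\notin\mathcal Q_a\}$ is independent of the coin of $a$. Therefore
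$$\mathbb P(x(\mathcal S)\notin\mathcal Q_a)=(1-p_a)\mathbb P(E_a),\qquad\mathbb P(a\text{ is essential})=p_a\mathbb P(E_a).$$
The sum in the lemma is thus the expected number of essential indices. ∎

Applying Lemma 1 with $\mathcal I=\mathcal A\times\mathbb N$ and $p_{(k,i)}=pw_i$ proves (ii). Part (iii) holds because $x^\circ$ minimizes $\phi$ over a superset of $\mathcal Q^\star$. Part (iv) is the strong law for independent indicators whose means have a divergent sum.

For (i), put $\mathbf D_i:=(1-\beta_i)\mathbf I+\beta_i\mathbf A_i$. The next lemma is a special case of a result of [13], and we include a short proof.

**Lemma 2.** *There are deterministic probability vectors $\pi_i$ with $\pi_i^T=\pi_{i+1}^T\mathbf D_i$ and $\pi_{k,i}\ge\delta:=(\epsilon/2)^{N-1}$ for all $k,i$.*

*Proof.* Let $\Pi$ be the compact set of probability vectors satisfying $\pi(\mathcal U)\ge(\epsilon/2)^{N-|\mathcal U|}$ for all nonempty $\mathcal U\subset\mathcal A$. It contains the uniform vector.

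If $\mathcal U$ is nonempty and proper, strong connectivity gives $k\notin\mathcal U$ and $l\in\mathcal U$ with $[\mathbf A_i]_{kl}\ge\epsilon$. For $\pi\in\Pi$, it follows that
$$(\pi^T\mathbf D_i)(\mathcal U)\ge(1-\beta_i-\beta_i\epsilon)\,\pi(\mathcal U)+\beta_i\epsilon\,\pi(\mathcal U\cup\{k\})\ge(\epsilon/2)^{N-|\mathcal U|}.$$
Hence $\Pi$ is invariant. Run the recursion backward from the uniform vector at time $n$, and take a diagonal subsequence as $n\to\infty$. ∎

Condition on all storage coins. Then $x^\circ$ and the costs $\theta_{k,j}$ are deterministic, and by (iv) we may assume that every agent stores infinitely many costs. Let $\varrho$ be the modulus of strong convexity of $\phi$, and let $G$ bound its subgradients on $\mathcal X$. For $\mathbf x=(x_1,\dots,x_N)\in\mathcal X^N$, set
$$\operatorname{dis}(\mathbf x):=\max_{k,l}\|x_k-x_l\|,\qquad\Gamma(\mathbf x):=\phi(x^\circ)-\min_k\phi(x_k).$$
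Write $\boldsymbol\psi_i$ and $\boldsymbol\lambda_i$ for the tuples of all agents' vectors, and define
$$V_i:=\sum_k\pi_{k,i}\|\psi_{k,i}-x^\circ\|^2,\qquad H_i:=\sum_k\|\Phi_{k,i}\|^2.$$

*Local step.* We omit the indices $k,i$. Every stored cost vanishes at $x^\circ$, so the subgradient inequality gives $\langle\Phi,\psi-x^\circ\rangle\ge\|\Phi\|^2/\mu$. Hence $\|\Phi\|\le\mu\operatorname{diam}\mathcal X$ and
$$\|\psi-\Phi-x^\circ\|^2\le\|\psi-x^\circ\|^2-2\kappa\|\Phi\|^2,\qquad\kappa:=\frac1\mu-\frac12>0.$$
Strong convexity gives
$$\langle\phi'(\psi),\psi-x^\circ\rangle\ge\phi(\psi)-\phi(x^\circ)+\tfrac\varrho2\|\psi-x^\circ\|^2.$$
Expand the square in (2a) and use $2\zeta G\|\Phi\|\le\kappa\|\Phi\|^2+\zeta^2G^2/\kappa$. This yields
$$\|\lambda-x^\circ\|^2\le(1-\varrho\zeta)\|\psi-x^\circ\|^2+2\zeta\big(\phi(x^\circ)-\phi(\psi)\big)-\kappa\|\Phi\|^2+(1+\kappa^{-1})G^2\zeta^2.\tag{6}$$

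*Consensus step.* Put $\bar\lambda_k:=\sum_l[\mathbf D_i]_{kl}\lambda_{l,i}\in\mathcal X$. The variance identity for convex combinations and $[\mathbf D_i]_{kk}\ge\frac12$ give
$$\|\bar\lambda_k-x^\circ\|^2\le\sum_l[\mathbf D_i]_{kl}\|\lambda_{l,i}-x^\circ\|^2-\frac{\beta_i}2\sum_l[\mathbf A_i]_{kl}\|\lambda_{k,i}-\lambda_{l,i}\|^2.$$
Applying Cauchy–Schwarz along a path between two farthest agents gives
$$\sum_{k,l}[\mathbf A_i]_{kl}\|\lambda_{k,i}-\lambda_{l,i}\|^2\ge\frac\epsilon N\operatorname{dis}(\boldsymbol\lambda_i)^2.$$
By (2b),
$$\|\psi_{k,i+1}-x^\circ\|^2\le\|\bar\lambda_k-x^\circ\|^2+2\beta_i\langle\bar\lambda_k-x^\circ,n_{k,i}\rangle+\beta_i^2\|n_{k,i}\|^2.$$
After multiplication by $\pi_{k,i+1}$, the middle term is a martingale difference with second moment $O(\beta_i^2)$. The last term is nonnegative and has summable expectation. Combining these estimates with (6) and Lemma 2, we obtain
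$$V_{i+1}\le(1-\varrho\zeta_i)V_i+2\zeta_i\Gamma(\boldsymbol\psi_i)-\delta\kappa H_i-\frac{\delta\epsilon}{2N}\beta_i\operatorname{dis}(\boldsymbol\lambda_i)^2+\xi_i,$$
where $\sum_i\xi_i$ converges almost surely.

Since $\|\lambda_{k,i}-\psi_{k,i}\|\le\|\Phi_{k,i}\|+G\zeta_i$, we have
$$\operatorname{dis}(\boldsymbol\psi_i)^2\le3\operatorname{dis}(\boldsymbol\lambda_i)^2+12H_i+12G^2\zeta_i^2.$$
Let $\bar H_i$ be the conditional expectation of $H_i$ just before the indices are drawn at time $i$. As $H_i$ is uniformly bounded, $\sum_i\beta_i(H_i-\bar H_i)$ converges almost surely. With $c:=\min\{\delta\epsilon/(6N),\delta\kappa/13\}$, it follows that
$$V_{i+1}\le(1-\varrho\zeta_i)V_i+2\zeta_i\Gamma(\boldsymbol\psi_i)-c\beta_i\big(\operatorname{dis}(\boldsymbol\psi_i)^2+\bar H_i\big)+\xi'_i,\tag{7}$$
where $\sum_i\xi'_i$ converges almost surely.

*Compactness.* Fix $\eta>0$. The functions
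$$g_J(\mathbf x):=\operatorname{dis}(\mathbf x)^2+\sum_k\sum_{j\le J}\theta_{k,j}(x_k)^2$$
are continuous and nondecreasing in $J$. If they all vanish at $\mathbf x$, then the $x_k$ coincide and satisfy every stored constraint, so $\Gamma(\mathbf x)\le0$. The increasing open sets $\{g_J>0\}$ therefore cover the compact set $\{\Gamma\ge\eta\}\subset\mathcal X^N$. Consequently, there are finite $J$ and $C$ such that
$$\Gamma\le\eta+Cg_J\quad\text{on }\mathcal X^N.$$

For all large $i$, every agent has stored its first $J$ costs. These finitely many costs have bounded subgradients on $\mathcal X$, and $q_1,\dots,q_J>0$. Hence $\operatorname{dis}(\boldsymbol\psi_i)^2+\bar H_i\ge c_Jg_J(\boldsymbol\psi_i)$ for a constant $c_J>0$. Since $\zeta_i/\beta_i\to0$, inequality (7) gives, for all large $i$,
$$V_{i+1}\le(1-\varrho\zeta_i)V_i+2\eta\zeta_i+\xi'_i.$$

Put $\tau_i:=\sum_{l\ge i}\xi'_l$, which tends to zero, and $U_i:=V_i+\tau_i$. Then
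$$U_{i+1}\le(1-\varrho\zeta_i)U_i+\zeta_i(2\eta+\varrho\tau_i).$$
Since $\zeta_i\to0$ and $\sum_i\zeta_i=\infty$, we get $\limsup_iV_i\le2\eta/\varrho$. Letting $\eta\to0$ and using $\pi_{k,i}\ge\delta$ proves (i). ∎

### B. Proof of Theorem 2

The instances consist of rounds. In each round, the algorithm first sees many wedges that encode an array of signs. It then sees a thin box that makes one of these signs decisive. The box extends over the full range of the first coordinate, so the next round can take place inside it.

*One round.* Let $s$ be the first coordinate of $\mathbb R^3$. Let $(s,u,v)$ be a system of affine coordinates, and put $\mathcal B:=\{|s|,|u|,|v|\le1\}$. Given $n,d\in\mathbb N$ and $\chi\in\{\pm1\}^{n\times d}$, define, for $h=1,\dots,n$,
$$a:=(n+1)u,\qquad b:=(n+1)^2v,\qquad\ell_h:=b-2ha+h^2,$$
$$t_h:=h+\sum_{j=1}^d\chi_{h,j}8^{-j},\qquad\mathcal C_h:=\{|a-t_h|\le3\ell_h\}.$$
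For a position $(h,j)$, put $\tau:=h+\sum_{l<j}\chi_{h,l}8^{-l}$ and
$$u':=8\big(8^j(a-\tau)-s\big),\qquad v':=36\cdot8^j\ell_h-5,\qquad\mathcal B':=\{|s|,|u'|,|v'|\le1\}.$$

Then $(s,u',v')$ is again a system of affine coordinates. Given the old system, it depends only on $(h,j)$ and on the signs that precede this position lexicographically.

If $u$ and $v$ have integer coefficients, then so do $u'$, $v'$, and the two inequalities of each wedge after multiplication by $8^d$. The bit length of the coefficients increases by $O(d+\log n)$.

**Lemma 3.** *Let $\sigma:=\chi_{h,j}$. Then:*

*(a) $\mathcal B'\subset\mathcal B$, and $\mathcal B'\subset\mathcal C_g$ for all $g\ne h$;*

*(b) $\mathcal B'\cap\{s=\sigma\}\subset\mathcal C_h$;*

*(c) $\mathcal B'\cap\mathcal C_h\subset\{\sigma s\ge1/5\}$.*

*Proof.* On $\mathcal B'$ we have
$$\tfrac13\le3\cdot8^j\ell_h\le\tfrac12,\qquad|a-h|\le\sum_{l=1}^{j+1}8^{-l}<\tfrac17.\tag{8}$$
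Thus $|a|\le n+1$ and $|b|=|\ell_h+h^2+2h(a-h)|\le(n+1)^2$, which gives $\mathcal B'\subset\mathcal B$. For $g\ne h$,
$$\ell_g=\ell_h+(h-g)^2+2(h-g)(a-h)\ge\tfrac57|h-g|,$$
whereas $|a-t_g|\le|h-g|+\frac27$. This proves (a).

Next, $8^j(a-\tau)=s+u'/8$ and $|8^j(t_h-\tau)-\sigma|\le\frac17$. Hence, on $\mathcal B'$,
$$\big|8^j(a-t_h)-(s-\sigma)\big|\le\tfrac{15}{56}.$$
Since $\frac{15}{56}<\frac13$, part (b) follows from (8). On $\mathcal B'\cap\mathcal C_h$ we get $|s-\sigma|\le\frac12+\frac{15}{56}<\frac45$, which is (c). ∎

The following is the standard information bound for augmented indexing.

**Lemma 4.** *Let $\chi^1,\dots,\chi^K$ be independent and uniform on $\{\pm1\}^T$. Let $Z$ be a function of them taking at most $2^B$ values, and let $J$ be independent and uniform on $\{1,\dots,T\}$. Put $Y:=(Z,J,(\chi^g_{<J})_{g\le K})$. If $\Delta_g$ is the total variation distance between the laws of $Y$ given $\chi^g_J=1$ and given $\chi^g_J=-1$, then*
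$$\sum_g\Delta_g^2\le2B/T.$$

*Proof.* Write $\chi_j:=(\chi^g_j)_{g\le K}$. By independence and the chain rule for mutual information,
$$\sum_gI(\chi^g_J;Y)\le I(\chi_J;Y)=\frac1T\sum_{j=1}^TI(\chi_j;Z\mid\chi_{<j})\le\frac{B\ln2}T.$$
Each of the two conditional laws is at distance $\Delta_g/2$ from the law of $Y$. Pinsker's inequality therefore gives $I(\chi^g_J;Y)\ge\Delta_g^2/2$. ∎

*Scheduling the rounds.* Let $t:=\lfloor\sqrt i\rfloor$. As $(jw_j)$ is nondecreasing,
$$W(t)\le tw_t(1+\ln t),\qquad W(i)-W(t)\ge tw_t\ln(t/2).$$
Hence $W(i)-W(t)\ge W(i)/3$ for large $i$. Since $w_j\le1$, the time interval $(\sqrt i,i]$ then contains $\lfloor W(i)/6\rfloor$ disjoint blocks, each of weight at least one.

Use the first three coordinates, and start from $\mathcal B_0=[-1,1]^3$ with the standard coordinate system. For round $e\in\mathbb N$, choose a large deterministic time $i_e$ such that $\sqrt{i_e}$ exceeds the last time of the previous round. Put $n_e:=\lfloor W(i_e)/6\rfloor$ and $d_e:=d(i_e)$, and apply the construction inside $\mathcal B_{e-1}$:

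- In $(\sqrt{i_e},i_e]$, present each of the $n_e$ wedges, intersected with $\mathcal X$, throughout its own block of weight at least one.
- After time $i_e$, present the new box $\mathcal B_e$ throughout one block of weight at least one.
- At all remaining times, present $\mathcal X$.

Because $i_{e-1}\le\sqrt{i_e}$, the coefficients in round $e$ have $O(\sum_{e'\le e}\log i_{e'})=O(\log i_e)$ bits. They appear only at times $i>\sqrt{i_e}$, so Definition 3 is met with an absolute constant $C_0$.

Say that the instance has *type* $\sigma\in\{\pm1\}$ if the selected sign equals $\sigma$ in every round. The sets $\mathcal B_e\cap\{s=\sigma\}$ are then nonempty, compact and nested. By Lemma 3(a),(b), any point in their intersection satisfies every problem. Thus $\mathcal Q^\star\neq\emptyset$.

By Lemma 3(c), a point with $\sigma s<1/5$ misses a whole block in every round, and so it has infinite missed weight. Therefore
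$$\tilde{\mathcal Q}_w\subset\{\sigma s\ge1/5\}\quad\text{for every instance of type }\sigma.\tag{9}$$

*Proof of (i).* By hypothesis, we can choose the times so that $2m(i_e)/n_e\le\eta^24^{-e}$. For each $\sigma$, generate a random instance of type $\sigma$, independently of $R$, as follows. In each round, independently, choose a uniform position $J_e$ and a uniform array conditioned to equal $\sigma$ at $J_e$.

Let $Z_e$ be the state at time $i_e$. Let $Y_e$ consist of $Z_e$, $J_e$, and the signs of round $e$ that precede $J_e$. The variables $R,Y_1,\dots,Y_{e-1}$ determine all previous boxes, their coordinate systems, and the state at the start of round $e$. Given these variables, $Z_e$ is a function of the new array, and it is the same function for both types.

Apply Lemma 4 with $K=1$, $T=n_ed_e$ and $B=m(i_e)d_e$. The two conditional laws of $Y_e$ are within total variation distance $\eta2^{-e}$. We can therefore couple the two types round by round, using the same $R$, so that all $Y_e$ agree with probability at least $1-\eta$.

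On that event, the two runs have identical estimates at every time $i_e$. By (9), at most one of them converges to a point of its own set $\tilde{\mathcal Q}_w$. The two success probabilities thus sum to at most $1+\eta$. By averaging, some fixed instance has success probability at most $\frac12+\eta$.

*Proof of (ii).* Choose the times so that $m(i_e)<n_e$. We construct one instance of each type. Suppose that the two runs enter round $e$ with the same state and the same coordinate system.

There are more arrays than states at time $i_e$, so two distinct arrays lead to the same state. Select the first position at which they differ, and give the array with sign $\sigma$ at that position to the run of type $\sigma$. Both runs receive the same new box and coordinate system, so the induction continues. Their estimates agree at all times $i_e$, and by (9) one of them fails.

*Proof of (iii).* Put $K:=\lfloor M/3\rfloor$ and $r:=\lfloor1/(24p)\rfloor$; we may assume $r\ge1$. Choose $i$ with $m(i)\le pi$, so large that $n:=\lfloor i/(2Kr)\rfloor\ge i/(3Kr)$.

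Perform a single round in each of $K$ disjoint triples of coordinates, using independent uniform arrays $\chi^g$ of size $n\times d(i)$ and one common uniform position $J$. Present each wedge $r$ times during the last $Knr\le i/2$ steps up to time $i$. Then present each of the $K$ boxes $r$ times, and present $\mathcal X$ at all other times. By Lemma 3, this is a polyhedral instance.

Given $R$, the limit $x_\infty$ is a function of the variable $Y$ of Lemma 4, where $Z$ is the state at time $i$. Moreover,
$$\sum_g\Delta_g^2\le2pi/n\le6pKr\le K/4,$$
so $\sum_g\Delta_g\le K/2$ by Cauchy–Schwarz.

Let $s_g$ be the first coordinate of $x_\infty$ in triple $g$. The event $\chi^g_Js_g\le0$ has conditional probability at least $(1-\Delta_g)/2$. On this event, Lemma 3(c) shows that $x_\infty$ misses at least $r$ problems of triple $g$. The expected number of missed problems is therefore at least $Kr/4$, and some fixed instance attains this bound. ∎

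### C. Proof of Corollary 1

Necessity is Theorem 2(i). For sufficiency, let $C_1$ be a constant such that any list of at most $l$ past problems fits in $C_1l$ words. Choose $p\in(0,1)$ with $C_1p<\liminf_im(i)/W(i)$.

Store problem $i$ with probability $pw_i$, and output the minimum-norm point of $\mathcal X$ that satisfies the stored problems. Whenever the list does not fit in the memory, erase it. By Theorem 1(iv), almost surely only finitely many erasures occur.

Let $\mathcal S$ be the set of times selected by the coins. By (5), the estimates converge to $x(\mathcal S\cap(n,\infty))$, where $n$ is the time of the last erasure, or zero if there is none. For each fixed $n$, Lemma 1 applied to the problems after time $n$ shows that this point has finite missed weight almost surely. There are countably many values of $n$, so the conclusion also holds for the random one. ∎

### D. Proof of Proposition 1

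Let $\Lambda$ be a line, and let $\mathcal R$ be a box with $\mathcal Q^\star\subset\mathcal R\subset\mathcal X$. A *test* of $(\Lambda,\mathcal R)$ started at time $n$ maintains the segment
$$\Lambda\cap\mathcal R\cap\bigcap_{j=n}^i\mathcal Q^{(j)}.$$
This requires storing at most two of the observed inequalities. The test ends when the segment becomes empty. At that moment, at most two observed inequalities already exclude all of $\Lambda\cap\mathcal R$. If the test never ends, the midpoints of the nested segments converge to a point of $\bigcap_{j\ge n}\mathcal Q^{(j)}$.

(a) The projection of $\mathcal Q^\star$ along some coordinate axis has nonempty interior. Hence $\mathcal Q^\star$ meets an axis-parallel line with rational offsets. Enumerate all such lines and test them one after another with $\mathcal R=\mathcal X$, starting at most one test per time step. Output the current midpoint, or the origin if the segment is empty. The index of the current line occupies one word. After finitely many tests, one never ends.

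(b) The case $M=1$ follows from (a), so let $M=2$. Maintain a rectangle $I_1\times I_2\supset\mathcal Q^\star$, initially $\mathcal X$. In parallel for $h=1,2$, test the line on which $x_h$ equals the midpoint of $I_h$, using the rectangle in force when the test starts.

When a test ends, its rectangle and its excluding inequalities define a convex set that contains $\mathcal Q^\star$ and avoids the line. This set lies on one side of the line, so we can halve $I_h$ and begin another test. Delay the $l$th test on each axis until time at least $2^l$. All rectangles then occupy $O(1)$ words.

Output the midpoint of the oldest running test, breaking ties by axis. If no test is running, output the center of the rectangle. If some test never ends, then eventually the output always comes from one such test, and it converges as required. Otherwise, both intervals are halved infinitely often. The rectangles then shrink to the unique point of $\mathcal Q^\star$, and the outputs converge to that point. ∎
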